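# Infimal Convolution Regularization beyond Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove reflexivity from the exactness theorem of Bougeard, Penot and Pommellet. It is replaced by an attainment condition on the kernel, which is also necessary for firm, convex, translation invariant kernels. A Banach space carries a Gâteaux differentiable kernel for which that theorem holds if and only if it is a subspace of a weakly compactly generated space. It carries one which works for all quadratically minorized, locally paraconvex functions if and only if it is a subspace of a Hilbert-generated space. Every separable Banach space has both properties.

Let $X$ be a nonempty open subset of a real Banach space $E\ne\{0\}$. Given $f:X\to\mathbb R$ and a *kernel*, i.e., a continuous function $K:X^2\to\mathbb R_+$ vanishing on the diagonal, set

$$f_\varepsilon(x)=\inf_{w\in X}F_\varepsilon(w,x),\qquad F_\varepsilon(w,x)=f(w)+\varepsilon^{-1}K(w,x).\tag{1}$$

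For reflexive $E$, Bougeard, Penot and Pommellet [4, Theorem 3.2] proved, under growth and local convexity assumptions, that for small $\varepsilon$ the infimum is attained at a unique point $J_\varepsilon x$. Their study of the derivatives $f'_\varepsilon$ rests on this result.

Much of the later theory enlarges the class of functions while asking more of the space, which is finite dimensional in [15] and uniformly convex in [3]. Without reflexivity, Jourani, Thibault and Zagrodny [13] study the Moreau envelope for a uniformly Gâteaux differentiable norm by means of approximate proximal points. The construction closest to ours is that of Cappa and Ferrari [5], who obtain exact minimizers for convex functions on separable spaces. Their penalty is infinite outside a Cameron–Martin subspace, and differentiability is obtained along that subspace.

Here we keep the finite continuous kernels of [4] and determine the spaces in which they can be used. Two restrictions should be noted. The kernel must be adapted to $E$, although it does not depend on $f$. Moreover, differentiability is meant in the sense of Gâteaux, since Fréchet differentiable kernels force reflexivity (Remark 5.5).

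Sections 1 and 2 contain definitions and a compactness tool. Section 3 extends the exactness and differentiability theorems of [4], under conditions on the kernel alone. Section 4 constructs kernels satisfying these conditions. Section 5 proves the converses and gives the two characterizations (Theorems 5.3 and 5.4).

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $B_E$, $B^*$ for the closed unit balls of $E$, $E^*$. The symbol $\partial$ denotes Clarke's subdifferential [7]. A space is *weakly compactly generated* (WCG) if it has a weakly compact subset with dense span. It is *Hilbert-generated* if some bounded operator from a Hilbert space into it has dense range. "Subspace" means closed subspace, up to isomorphism.

## 1. Norm Kernels versus General Kernels

We follow the framework of [4]. A kernel is *strictly firm* if $x_n\to x\in X$ and $K(w_n,x_n)\to0$ imply $w_n\to x$. It is *firm* if this holds for constant sequences $(x_n)$. It is *locally (strictly) convex* if each point is the center of a ball $V\subset X$ such that $K(\cdot,x)$ is (strictly) convex on $V$ for all $x\in V$. We call it *smooth* if each $K(\cdot,x)$ is Gâteaux differentiable. Two further conditions of [4] will be used:

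(m) for each $\bar x\in X$ there are $p,q,r,s>0$ such that $K(w,\bar x)\le pK(w,x)+qK(x,\bar x)+r$ for $w\in X$, $x\in B(\bar x,s)$;

(h) if $w_n\to w$ weakly in $X$ and $K(w_n,x)\to K(w,x)$ for some $x$, then $w_n\to w$.

We call $f$ *$K$-minorized* if, for some $d\ge0$, each function $f+dK(\cdot,x)$ is bounded below. For $K(w,x)=\frac12|w-x|^2$ we say *quadratically minorized*. We call $f$ *$K$-convexifiable* if each point is the center of a ball $V$ such that, for some $c\ge0$, $f+cK(\cdot,x)$ is convex on $V$ for all $x\in V$. These are the conditions $d_K(f)<\infty$ and $c_K(f,\cdot)<\infty$ of [4].

We also need a class which does not depend on $K$. Following Rolewicz, a function is *$\sigma$-paraconvex* on a convex set if

$$f((1-t)w+tv)\le(1-t)f(w)+tf(v)+\sigma t(1-t)|v-w|^2\qquad(0\le t\le1).$$

We call $f$ *locally paraconvex* if near each point it is Lipschitz and $\sigma$-paraconvex for some $\sigma$. In Hilbert spaces this is the lower-$C^2$ class considered in [4]. In any space it contains the sums of continuous convex functions and functions with locally Lipschitz derivative. On an open ball where $f$ is Lipschitz and $\sigma$-paraconvex one has

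$$f(v)\ge f(w)+\langle p,v-w\rangle-\sigma|v-w|^2\qquad\text{for }p\in\partial f(w).\tag{2}$$

To see this, set $e=v-w$ and let $(u,t)\to(w,0_+)$ in $t^{-1}(f(u+te)-f(u))\le f(u+e)-f(u)+\sigma|e|^2$.

**1.1. DEFINITION.** The kernel $K$ *regularizes* $f$ if $F_\varepsilon(\cdot,x)$ has exactly one minimizer $J_\varepsilon x$ for all $(x,\varepsilon)$ in an open set $\hat X\subset X\times\,]0,\infty[$ which contains, for each $\bar x\in X$, a set $B(\bar x,\delta)\times\,]0,\delta[$. We put $X_\varepsilon=\{x:(x,\varepsilon)\in\hat X\}$.

The kernel $\frac12|w-x|^2$ can fail in two ways. If $E$ is not reflexive, James' theorem provides $f\in E^*$ which does not attain its norm, and for $X=E$ the infimum (1) is never attained. If $E=X$ is the plane with the $\ell_p$ norm, $p>2$, take $f(w)=w_1-w_2^2$. By symmetry, a unique minimizer of $F_\varepsilon(\cdot,0)$ would be $(-\varepsilon,0)$. But moving to $(-\varepsilon,t)$ changes the value by $-t^2+O(|t|^p)$.

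On the other hand, in any space the kernel $|w-x|$ gives $J_\varepsilon x=x$ and $f_\varepsilon=f$ for Lipschitz $f$ and small $\varepsilon$. This is why we look for smooth kernels.

The following localization is taken from the proof of [4, Theorem 3.2].

**1.2. LEMMA.** *Let $K$ be strictly firm and satisfy* (m). *Let $f$ be continuous and $K$-minorized. Given $\bar x\in X$ and $\alpha>0$, there is $\delta>0$ such that $F_\varepsilon(w,x)\ge f(x)+1$ whenever $|x-\bar x|<\delta$, $0<\varepsilon<\delta$ and $w\in X\setminus B(\bar x,\alpha)$.*

*Proof.* By (m), there are $b,d$ with $f\ge b-dK(\cdot,x)$ for all $x$ near $\bar x$. By strict firmness, there is $\tau>0$ with $K(w,x)\ge\tau$ for $x$ near $\bar x$ and $w\notin B(\bar x,\alpha)$. For $\varepsilon^{-1}>d$ we get $F_\varepsilon(w,x)\ge b+(\varepsilon^{-1}-d)\tau$, which tends to $+\infty$ as $\varepsilon\to0_+$. ∎

## 2. The Role of Linear Perturbations

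Our substitute for reflexivity is a local form of James' theorem. Related results are in [1] for norms, [6] for quantitative estimates, and [18] for attainment by all functionals. The method is classical: we combine Pryce's subsequence argument [16] with the proof of Simons' inequality [19], arranged as in [14].

For a bounded set $A\subset E$, let $\operatorname{wk}(A)$ be the supremum of $d(w^{**},E)$ over the weak\* closure of $A$ in $E^{**}$.

**2.1. LEMMA.** *Let $C\subset E$ be nonempty and bounded, let $\psi:C\to\mathbb R_+$ be bounded, and let $r>0$. Suppose $\psi-x^*$ attains its infimum on $C$ whenever $|x^*|\le2r$. Then $\operatorname{wk}(\{\psi\le\eta\})\le\eta/r$ for every $\eta>0$.*

*Proof.* Suppose $w^{**}$ is in the weak\* closure of $\{\psi\le\eta\}$ and $r\,d(w^{**},E)>\theta>\eta$. Choose inductively $x_n^*\in rB^*$ vanishing at $w_1,\dots,w_{n-1}$, with $\langle w^{**},x_n^*\rangle>\theta$. Then choose $w_n\in\{\psi\le\eta\}$ with $\langle x_i^*,w_n\rangle>\theta$ for $i\le n$. The first choice is possible because, for finite dimensional $Y\subset E$, the norm of $w^{**}$ on $Y^\perp$ is $d(w^{**},Y)$.

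Let $D$ be the norm closed convex hull of $(x_n^*)$. Then $\liminf_m\langle g,w_m\rangle\ge\theta$ for $g\in D$. We first pass to a subsequence of $(x_n^*)$ whose pointwise lower and upper limits $l,L$ on $C$ satisfy

$$S(g):=\sup_C(g-L-\psi)=\sup_C(g-l-\psi)\qquad(g\in D).\tag{3}$$

To do so, let $(d_i)$ be dense in $D$, with each term repeated infinitely often. At step $i$, let $l_i$ be the lower limit of the current subsequence. Choose $v_i\in C$ maximizing $d_i-l_i-\psi$ up to $1/i$, and extract a subsequence whose values at $v_i$ tend to $l_i(v_i)$. The diagonal sequence satisfies $l\ge l_i$ and $L(v_i)=l_i(v_i)$, so

$$\sup_C(d_i-L-\psi)\ge\sup_C(d_i-l-\psi)-1/i.$$

This proves (3). Since $L(w_m)=0$, we have $S\ge\beta:=\theta-\eta>0$ on $D$.

Let $D_n$ be the closed convex hull of $\{x_j^*:j\ge n\}$. With $s_n=\sum_{j<n}2^{-j}g_j$, choose inductively $g_n\in D_n$ such that

$$S(s_n+2^{1-n}g_n)\le S(s_n+2^{1-n}g)+\beta4^{-n}\qquad(g\in D_n).$$

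Put $t_n=\sum_{j\ge n}2^{n-1-j}g_j\in D_n$. Then $t_1=s_n+2^{1-n}t_n$ and $2t_n=g_n+t_{n+1}$. Let $z$ be a weak\* cluster point of $(t_n)$. As $l\le z\le L$ on $C$, (3) gives $S(g)=\sup_C(g-z-\psi)$ on $D$.

Since $|t_1-z|\le2r$, this supremum is attained for $g=t_1$, at some $w$. Hence

$$2^{1-n}\langle g_n-t_n,w\rangle\le S(s_n+2^{1-n}g_n)-S(t_1)\le\beta4^{-n},$$

that is, $\langle t_n-t_{n+1},w\rangle\le\beta2^{-n-1}$. Summing, we get

$$\langle t_n-z,w\rangle\ge S(t_1)+\psi(w)-\beta/2\ge\beta/2$$

for all $n$. This contradicts the choice of $z$. ∎

**2.2. COROLLARY.** *Let $C$ be nonempty, bounded, closed and convex. Let $\kappa:C\to\mathbb R$ be bounded, continuous and convex, and suppose $\kappa-x^*$ attains its infimum on $C$ whenever $|x^*|<r$. Let $g:C\to\mathbb R$ be convex and $L$-Lipschitz, with $L<r$. Then every minimizing sequence of $\kappa+g$ has a subsequence converging weakly to a minimizer.*

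*Proof.* Extend $g$ to a convex $L$-Lipschitz function on $E$, and put $m=\inf_C(\kappa+g)$. The sandwich theorem gives a continuous affine function $a$ with $m-g\le a$ on $E$ and $a\le\kappa$ on $C$. Its slope has norm at most $L$. Thus Lemma 2.1 applies to $\psi=\kappa-a$, with $(r-L)/3$ in place of $r$.

A minimizing sequence satisfies $0\le\psi(w_n)\le\kappa(w_n)+g(w_n)-m\to0$. Its weak\* cluster points in $E^{**}$ therefore lie in $E$. The Eberlein–Šmulian theorem and weak lower semicontinuity complete the proof. ∎

## 3. Exactness and Differentiability without Reflexivity

We introduce two conditions on a locally convex kernel:

(a) for each $\bar x\in X$ and each sufficiently small $\alpha>0$, there is $r>0$ such that $K(\cdot,x)-x^*$ attains its infimum on $\bar B(\bar x,\alpha)$ whenever $|x-\bar x|<r$ and $|x^*|<r$;

(u) for each $\bar x\in X$ there are $r,c>0$ such that, for $x,v,w\in B(\bar x,r)$ and $x^*\in\partial K(\cdot,x)(w)$ with $|x^*|<r$,

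$$K(v,x)\ge K(w,x)+\langle x^*,v-w\rangle+c|v-w|^2.$$

Condition (a) always holds in a reflexive space, so part (i) below contains [4, Theorem 3.2]. Condition (u) requires strong convexity only at points where the slope is small. These points need not fill a neighborhood of $x$, which is what makes (u) available in nonreflexive spaces.

**3.1. THEOREM.** *Let $E$ be any Banach space. Let $K$ be a strictly firm, locally convex kernel satisfying* (m), *and let $f:X\to\mathbb R$ be lower semicontinuous (l.s.c.) and $K$-minorized. Suppose that either*

(i) *$K$ is locally strictly convex and satisfies* (a), *and $f$ is $K$-convexifiable; or*

(ii) *$K$ satisfies* (u) *and $f$ is locally paraconvex.*

*Then $K$ regularizes $f$, and $J_\varepsilon x\to x$ as $\varepsilon\to0_+$. In case* (ii), *and in case* (i) *under* (h), *every minimizing sequence of $F_\varepsilon(\cdot,x)$ converges to $J_\varepsilon x$ for $(x,\varepsilon)\in\hat X$.*

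*Proof.* Fix $\bar x$. It suffices to treat $(x,\varepsilon)\in B(\bar x,\delta)\times\,]0,\delta[$ for some $\delta>0$, and to take for $\hat X$ the union of these sets. Below, $C=\bar B(\bar x,\alpha)$ with $\alpha$ small, and $\delta<\alpha$.

(i) A finite l.s.c. convex function on an open ball of $E$ is continuous, so $f$ is continuous. Choose $c$ and $\alpha$ so that, for $x\in C$, the functions $g_x=f+cK(\cdot,x)$ and $K(\cdot,x)$ are uniformly bounded on $B(\bar x,3\alpha)$, the former being convex and the latter strictly convex. The $g_x$ then have a common Lipschitz constant $L$ on $C$. Let $r$ be given by (a).

For small $\delta$, Lemma 1.2 confines the minimization to $C$, and $\mu=\varepsilon^{-1}-c>L/r$. Corollary 2.2 applies to

$$\mu^{-1}F_\varepsilon(\cdot,x)=K(\cdot,x)+\mu^{-1}g_x.$$

The minimizer is unique by strict convexity, so every minimizing sequence $(w_n)$ converges weakly to it. Both summands are weakly l.s.c., hence $K(w_n,x)\to K(J_\varepsilon x,x)$. Under (h) the convergence is therefore strong.

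(ii) Take $r,c$ from (u). Choose $\alpha<r/3$ so that, on $B(\bar x,3\alpha)$, $f$ is $L$-Lipschitz and $\sigma$-paraconvex, and $K(\cdot,x)$ is convex for $x\in C$. Take $\delta$ from Lemma 1.2 for the radius $\alpha/2$, with $\delta L<r/2$ and $\delta\sigma<c/2$.

Let $G=\varepsilon F_\varepsilon(\cdot,x)$. Ekeland's principle gives a minimizing sequence $(w_n)$ such that $w_n$ minimizes $G+n^{-1}|\cdot-w_n|$ on $C$. For large $n$, $w_n$ is interior to $C$. Hence there are $p_n\in\partial f(w_n)$ and $x_n^*\in\partial K(\cdot,x)(w_n)$ with $|\varepsilon p_n+x_n^*|\le1/n$. Eventually $|x_n^*|<r$, and (2) and (u) give

$$\tfrac c2|v-w_n|^2\le G(v)-\inf_CG+2\alpha/n\qquad(v\in C).$$

Thus $(w_n)$ is Cauchy, and every minimizing sequence tends to its limit, which is the unique minimizer.

In both cases Lemma 1.2, with $\bar x=x$, shows that $J_\varepsilon x\to x$. ∎

By a *convex profile* we mean a continuous convex function $k:E\to\mathbb R_+$ with $k(0)=0$ such that $k(e_n)\to0$ implies $e_n\to0$. Its kernel $K(w,x)=k(w-x)$ is strictly firm and locally convex. For such a kernel, (a) is equivalent to

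(a₀) $k-x^*$ attains its infimum on $E$ for all $x^*$ in a neighborhood of $0$.

Indeed, for each $\beta>0$ there is $\tau>0$ with $k(e)\ge\tau|e|$ for $|e|\ge\beta$. So for $|x^*|<\tau$ the minimization of $k-x^*$ takes place in $B(0,\beta)$.

We now extend [4, Remark 3.7 and Theorem 3.8], adapting their arguments. The conjugate of $k$ is denoted by $k^*$.

**3.2. THEOREM.** *In Theorem 3.1, let $K$ come from a Gâteaux differentiable convex profile $k$ satisfying* (a₀). *In case* (i), *assume* (h) *or the continuity of the maps $J_\varepsilon$. Then, for a suitable $\hat X$:*

(A) *$J_\varepsilon$ is continuous, $f_\varepsilon$ is locally Lipschitz and Gâteaux differentiable on $X_\varepsilon$, and*

$$f'_\varepsilon(x)=-\varepsilon^{-1}k'(J_\varepsilon x-x)\in\partial f(J_\varepsilon x).$$

(B) *As $\varepsilon\to0_+$, $f'_\varepsilon(x)$ stays bounded and its weak\* cluster points lie in $\partial f(x)$.*

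(C) *Suppose $k^*=\theta\circ N$ near $0$, where $\theta$ is strictly increasing and $N$ is a weak\* l.s.c. norm on $E^*$, not necessarily equivalent to the dual norm. Then $f'_\varepsilon(x)$ converges weak\* to the unique minimizer of $N$ on $\partial f(x)$.*

*Proof.* In the preceding proof, take $\alpha$ so small that $k$ is Lipschitz on $B(0,3\alpha)$. The functions $F_\varepsilon(w,\cdot)$, $w\in C$, are then equi-Lipschitz on $B(\bar x,\delta)$. Hence $f_\varepsilon$ is Lipschitz there, and $(J_\varepsilon x_n)$ is a minimizing sequence for $F_\varepsilon(\cdot,x)$ whenever $x_n\to x$. This gives the continuity of $J_\varepsilon$ when it is not assumed.

Minimality and the convexity of $k$ yield

$$\langle k'(J_\varepsilon y-x),x-y\rangle\le\varepsilon(f_\varepsilon(y)-f_\varepsilon(x))\le\langle k'(J_\varepsilon x-y),x-y\rangle.$$

Since $k'$ is norm to weak\* continuous, the derivative formula follows. The inclusion in (A) is Fermat's rule. Assertion (B) follows from the local boundedness and the norm to weak\* upper semicontinuity of $\partial f$.

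For (C), put $u=J_\varepsilon x-x$ and $p_\varepsilon=f'_\varepsilon(x)$, and let $p\in\partial f(x)$. There is a constant $\lambda$ such that, for small $\varepsilon$,

$$\langle p_\varepsilon-p,u\rangle\ge-\lambda\langle k'(u),u\rangle.$$

In case (i) this is the monotonicity of $\partial(f+ck(\cdot-x))$, as $k'(0)=0$. In case (ii) it follows from (2) and $\langle k'(u),u\rangle\ge k(u)\ge c|u|^2$.

Thus $\langle(1-\lambda\varepsilon)p_\varepsilon-p,u\rangle\ge0$. Since $u$ is a subgradient of $k^*$ at $-\varepsilon p_\varepsilon$, we get

$$k^*(-\varepsilon p_\varepsilon)\le k^*\big(-\varepsilon p/(1-\lambda\varepsilon)\big).$$

Hence $N(p_\varepsilon)\le N(p)/(1-\lambda\varepsilon)$, and every cluster point minimizes $N$ on $\partial f(x)$.

If $p,p'$ are two such minimizers, $k^*$ is constant on $[tp,tp']$ for small $t>0$. By (a₀), $k^*$ has a subgradient $w\in E$ at the midpoint of this segment. Then $w$ is a subgradient at both ends, so $tp=k'(w)=tp'$. ∎

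## 4. Construction of Smooth Kernels

We use three known facts.

(F1) A WCG space, and hence each of its subspaces, has an equivalent norm which is locally uniformly rotund and Gâteaux differentiable off $0$ [9, Chapter VII].

(F2) If $E$ is WCG, some bounded operator from a reflexive space into $E$ has dense range [8].

(F3) If $E$ is a subspace of a WCG space, there is a set $\Gamma\subset B_E$ with dense span and, for each integer $i\ge1$, a decomposition $\Gamma=\bigcup_{n\ge1}\Gamma_{i,n}$ such that

$$I_{i,n}(x^*)=\{\gamma\in\Gamma_{i,n}:|\langle x^*,\gamma\rangle|>1/i\}$$

is finite for all $x^*\in B^*$. If $E$ is a subspace of a Hilbert-generated space, one can arrange that $I_{i,n}(x^*)$ has at most $n$ elements [10].

For convex profiles our conditions are unaffected by renorming, so in this section the norm is taken as in (F1). As is usual in renorming theory, we obtain smoothness on $E$ from strict convexity on $E^*$. The additional requirement is that the dual function have subgradients in $E$, and not merely in $E^{**}$.

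**4.1. LEMMA.** *Let $H:B^*\to\mathbb R_+$ be weak\* l.s.c. and strictly convex, with $H(0)=0$. Suppose that for each $x^*\in B^*$ there is $v(x^*)\in E$, $|v(x^*)|\le1/4$, such that*

$$\Delta(y^*,x^*):=H(y^*)-H(x^*)-\langle y^*-x^*,v(x^*)\rangle\ge0\qquad(y^*\in B^*).$$

*Set*

$$k_0(w)=\max_{x^*\in B^*}(\langle x^*,w\rangle-H(x^*)),\qquad k(w)=k_0(w)+\tfrac12|w|^2.$$

*Then $k$ is a strictly convex, Gâteaux differentiable profile. Its kernel satisfies* (m), (h), (a), *and the $K$-minorized functions are the quadratically minorized ones. The kernel also satisfies* (u) *if*

$$\Delta(y^*,x^*)\le|y^*-x^*|^2\qquad(x^*,y^*\in B^*).\tag{4}$$

*Proof.* The maximizers defining $k_0(w)$ form $\partial k_0(w)$. There is only one, so $k_0$ and $k$ are Gâteaux differentiable. As $0\le k_0\le|\cdot|$, we have $\frac12|w|^2\le k(w)\le1+|w|^2$. This gives firmness, (m), and the assertion on minorization.

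Strict convexity comes from the norm. Both summands of $k$ are weakly l.s.c., so the hypothesis of (h) forces $|w_n-x|\to|w-x|$. Local uniform rotundity then gives $w_n\to w$.

For $y^*\in B^*$, the point $v(y^*)\in C:=\bar B(0,1/4)$ minimizes $k_0-y^*$. Let $|x^*|<1/8$. Corollary 2.2, with $\kappa=k_0$ and $g=\frac12|\cdot|^2-x^*$, gives a minimizer $w$ of $k-x^*$ on $C$. From $\frac12|w|^2\le k(w)\le\langle x^*,w\rangle$ we get $|w|<1/4$. So $w$ is a global minimizer, and (a₀) holds.

Assume (4), and let $|k'(w)|<1/4$. Put $x^*=k_0'(w)$. Since $\langle x^*,w\rangle\ge0$, we have $|w|^2\le\langle k'(w),w\rangle$. Hence $|w|<1/4$ and $|x^*|<1/2$. As $w$ is a subgradient of $H$ at the interior point $x^*$, (4) forces $w=v(x^*)$.

Given $|e|\le1$, take $z^*$ with $|z^*|=|e|/2$ and $\langle z^*,e\rangle=|e|^2/2$. By (4),

$$k_0(w+e)\ge\langle x^*+z^*,w+e\rangle-H(x^*+z^*)\ge k_0(w)+\langle x^*,e\rangle+\tfrac14|e|^2.$$

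Adding the subgradient inequality for $\frac12|\cdot|^2$ gives (u). ∎

**4.2. THEOREM.** (A) *If $E$ is a subspace of a WCG space, there is a function $H$ as in Lemma 4.1.*

(B) *If $E$ is a subspace of a Hilbert-generated space, $H$ can be chosen to satisfy* (4).

(C) *If $E$ itself is WCG (resp. Hilbert-generated), the choice in* (A) *(resp.* (B)*) can be made so that $k^*=\frac12N^2$ near $0$, for a weak\* l.s.c. norm $N$.*

*Proof.* (A) For a triple $\nu=(i,n,M)$ of positive integers and $x^*\in B^*$, set

$$H_\nu(x^*)=\sup_aQ(x^*,a),\qquad Q(x^*,a)=\sum_{\gamma\in\Gamma_{i,n}}\Big(a_\gamma\langle x^*,\gamma\rangle-\frac{|a_\gamma|}{i}-\frac{a_\gamma^2}{2}\Big),$$

where $a$ ranges over the finitely supported families with $\|a\|_1\le M$. The function $H_\nu$ is convex and weak\* l.s.c., with $0\le H_\nu\le M$ and $H_\nu(0)=0$.

Indices outside $I_{i,n}(x^*)$ give nonpositive terms. The supremum is therefore attained at a family $a(x^*)$ supported in that finite set. The vector $v_\nu(x^*)=\sum_\gamma a_\gamma(x^*)\gamma\in E$ is a subgradient of $H_\nu$ at $x^*$, of norm at most $M$.

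Choose $c_\nu>0$ with $\sum_\nu c_\nu(M+n)\le1/4$, and put

$$H=\sum_\nu c_\nu H_\nu,\qquad v=\sum_\nu c_\nu v_\nu.$$

Only strict convexity remains to be checked. Given a nondegenerate segment in $B^*$, choose $\gamma\in\Gamma$ which is not constant on it. Shrink the segment and choose $i$ so that $|\langle\cdot,\gamma\rangle|>1/i$ on it. Take $n$ with $\gamma\in\Gamma_{i,n}$. Let $I$ be the union of the sets $I_{i,n}$ of the two endpoints; it contains the set $I_{i,n}$ of every point of the segment. For $M\ge\operatorname{card}I$ the unconstrained maximizer of $Q$ is admissible, so on the segment

$$H_\nu=\tfrac12\sum_{\gamma'\in I}\big((|\langle\cdot,\gamma'\rangle|-1/i)^+\big)^2.$$

The term $\gamma'=\gamma$ is strictly convex there. Thus $H$ is affine on no segment.

(B) Fix $\nu$ and let $a=a(x^*)$, $b=a(y^*)$. Strong concavity gives $Q(x^*,b)\le Q(x^*,a)-\frac12\|b-a\|_2^2$. The support of $b-a$ has at most $2n$ elements, so

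$$\begin{aligned}H_\nu(y^*)-H_\nu(x^*)-\langle y^*-x^*,v_\nu(x^*)\rangle&\le\sqrt{2n}\,|y^*-x^*|\,\|b-a\|_2-\tfrac12\|b-a\|_2^2\\&\le n|y^*-x^*|^2.\end{aligned}$$

Summation gives (4).

(C) Take $T:R\to E$ with dense range and $\|T\|\le1/2$. Here $R$ is a Hilbert space in the Hilbert-generated case. In the WCG case, by (F1) and (F2), we take $R$ reflexive with strictly convex dual. Since $T^*$ is injective, $H(x^*)=\frac12|T^*x^*|^2$ is strictly convex. We may take $v(x^*)=Tz$, where $|z|=|T^*x^*|$ and $\langle T^*x^*,z\rangle=|z|^2$. In the Hilbert case (4) is immediate.

By the formula for the conjugate of a sum,

$$2k^*(x^*)=\min_{y^*\in B^*}\big(|T^*y^*|^2+|x^*-y^*|^2\big).$$

For $|x^*|\le1/2$, comparison with $y^*=x^*$ shows that the constraint $y^*\in B^*$ can be dropped. The unconstrained minimum is attained and is the square of a seminorm $N$, which is a norm because $T^*$ is injective. As $k^*$ is weak\* l.s.c., so is $N$, by homogeneity and the Krein–Šmulian theorem. ∎

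## 5. Minimality of the Assumptions

By *convex tests* we mean the restrictions to $X$ of nonnegative Lipschitz convex functions on $E$. *Paraconvex tests* are defined in the same way, with "$1$-paraconvex" in place of "convex". The set $\hat X$ depends on the function, so we first combine a sequence of minimization problems into a single test.

Fix $C=\bar B(\bar x,\alpha)\subset X$ with $\alpha\le1$. For $j\ge1$ put $s_j=16^{-j}\alpha$. Consider $u_j\in E$, $p_j\in E^*$ and $\varepsilon_j\in\,]0,1/j]$ such that, with $x_j=\bar x+s_ju_j$ and $B_j=B(x_j,s_j/16)$,

$$|u_j|=1,\quad|p_j|=16^{-j},\quad\langle p_j,u_j\rangle\ge\tfrac34|p_j|,\quad K(\cdot,x_j)\ge3\varepsilon_j\ \text{ on }X\setminus B_j.\tag{5}$$

**5.1. LEMMA.** *Suppose $K$ regularizes all convex (resp. paraconvex) tests. Assume* (5), *and let $\varphi_j:E\to\mathbb R$ be convex (resp. $1$-paraconvex), with $\varphi_j-p_j$ Lipschitz of rate $|p_j|/8$. Then, for all large $j$, the function $\varepsilon_j\varphi_j+K(\cdot,x_j)$ has exactly one minimizer on $C$, and this minimizer is interior to $C$.*

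*Proof.* Add constants so that $\varphi_j(\bar x)=-|p_j|s_j/4$. Then $|\varphi_j|\le1$ on $C$, and $f=\max(0,\sup_j\varphi_j)$ is a test of the required kind. For $w\in B_j$ we have $|w-\bar x|\le17s_j/16$, so

$$\varphi_j(w)\ge\big(-\tfrac14+\tfrac34-\tfrac1{16}-\tfrac{17}{128}\big)|p_j|s_j>\tfrac14|p_j|s_j,\qquad\varphi_i(w)\le|p_i|(2s_j-s_i/4).$$

The last bound is negative for $i<j$ and at most $|p_j|s_j/8$ for $i>j$. Hence $f=\varphi_j$ on $B_j$.

Compare $\varepsilon_jf+K(\cdot,x_j)$ on $X$ with $\varepsilon_j\varphi_j+K(\cdot,x_j)$ on $C$. Both are at most $\varepsilon_j$ at $x_j$ and at least $2\varepsilon_j$ outside $B_j$. They therefore have the same minimizers, all in $B_j\subset C$. Finally, $(x_j,\varepsilon_j)\in\hat X$ for large $j$. ∎

**5.2. THEOREM.** *If the kernel of a convex profile $k$ regularizes all convex tests, then* (a₀) *holds. Consequently, if $k$ is strictly convex and* (m) *holds, then* (a₀) *is necessary and sufficient for $K$ to regularize every l.s.c., $K$-minorized, $K$-convexifiable $f:X\to\mathbb R$.*

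*Proof.* If (a₀) fails, choose $x_j^*\ne0$ such that $k-x_j^*$ has no minimizer. Take it so small that $\varepsilon_j=16^j|x_j^*|$ satisfies $\varepsilon_j\le1/j$ and $3\varepsilon_j\le\inf\{k(e):|e|\ge s_j/16\}$. Put $\varphi_j=p_j=-x_j^*/\varepsilon_j$, and choose $u_j$ as in (5).

For large $j$, Lemma 5.1 gives a local minimizer of the convex function $k-x_j^*$, a contradiction. The last assertion follows from Theorem 3.1(i). ∎

To identify the spaces we use two known characterizations.

(F4) $E$ is a subspace of a WCG space if and only if, for every $\eta>0$, $B_E$ is a countable union of sets $A$ with $\operatorname{wk}(A)<\eta$ [11].

(F5) $E$ is a subspace of a Hilbert-generated space if and only if, for every $\eta>0$, $B_E$ is a countable union of sets $A$ with $\operatorname{wk}(A^{\mathcal U})<\eta$ [12]. Here $\mathcal U$ is a free ultrafilter on $\mathbb N$, $A^{\mathcal U}$ consists of the classes of sequences in $A$, and $\operatorname{wk}$ is computed in the ultrapower $E^{\mathcal U}$.

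The kernels in the next two theorems need not be translation invariant.

**5.3. THEOREM.** *For a nonempty open subset $X$ of a Banach space $E$, the following are equivalent:*

(i) *$E$ is a subspace of a WCG space.*

(ii) *Some smooth, strictly firm, locally strictly convex kernel $K$ on $X$ satisfying* (m) *regularizes every l.s.c., $K$-minorized, $K$-convexifiable $f:X\to\mathbb R$, with $J_\varepsilon$ continuous and $f_\varepsilon$ Gâteaux differentiable on $X_\varepsilon$.*

(iii) *Some smooth, firm, locally convex kernel on $X$ regularizes all convex tests.*

*Proof.* Theorem 4.2(A), Lemma 4.1 and Theorems 3.1 and 3.2 show that (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Choose $C$ so that $K$ is bounded on $C^2$ and $K(\cdot,x)$ is convex on $C$ for $x\in C$. Take unit vectors $e,e^*$ with $\langle e^*,e\rangle=1$, and put $u_j=e$, $p_j=16^{-j}e^*$. Firmness provides $\varepsilon_j$ satisfying (5).

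For some $j$, the conclusion of Lemma 5.1 holds for *every* admissible $\varphi_j$. Otherwise, choosing an exception for each $j$ would contradict that lemma. Fix such a $j$, and set $\delta=\varepsilon_j$ and $r=\varepsilon_j|p_j|/16$. Let $w_0$ be the minimizer of $\kappa=\varepsilon_jp_j+K(\cdot,x_j)$ on $C$, and put

$$D=C-w_0,\qquad\psi(v)=\kappa(w_0+v)-\kappa(w_0)\quad(v\in D).$$

Then $D$ is a neighborhood of $0$, $\psi$ is bounded and nonnegative, $\psi(0)=0$ and $\psi'(0)=0$. Moreover:

(∗) for every convex $2r$-Lipschitz $\varphi:E\to\mathbb R$, the function $\psi+\varphi$ has exactly one minimizer on $D$, and it is interior to $D$.

Given $\eta>0$, the sets

$$A_n=\{v\in B_E:v/n\in D,\ \psi(v/n)\le\eta/n\}\qquad(n\ge1)\tag{6}$$

cover $B_E$, because $\psi'(0)=0$. By (∗) and Lemma 2.1, $\operatorname{wk}(A_n)\le\eta/r$. Now (F4) gives (i). ∎

**5.4. THEOREM.** *For a nonempty open subset $X$ of a Banach space $E$, the following are equivalent:*

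(i) *$E$ is a subspace of a Hilbert-generated space.*

(ii) *Some kernel as in Theorem 5.3*(ii) *also regularizes every quadratically minorized, locally paraconvex $f:X\to\mathbb R$, with $J_\varepsilon$ continuous and $f_\varepsilon$ Gâteaux differentiable on $X_\varepsilon$.*

(iii) *Some smooth, firm, locally convex kernel on $X$ regularizes all paraconvex tests.*

*Proof.* The implications (i) ⇒ (ii) ⇒ (iii) follow as before, using Theorem 4.2(B).

Assume (iii), and construct $D,\psi,r,\delta$ as above from the paraconvex case of Lemma 5.1. Property (∗) now holds for all $\delta$-paraconvex $2r$-Lipschitz functions. Let

$$H(x^*)=\sup_{v\in D}(\langle x^*,v\rangle-\psi(v)).$$

This function is convex and Lipschitz, with $H(0)=0$. We first claim that

$$H(x^*+z^*)+H(x^*-z^*)\le2H(x^*)+|z^*|^2/\delta\qquad(|x^*|,|z^*|\le r).\tag{7}$$

It suffices to show that, for $|y^*|=1$, the function $g(t)=H(x^*+ty^*)-t^2/(2\delta)$ is concave on $[-r,r]$. If it is not, its concave envelope is affine between two distinct contact points. So for some $b$, the function $g(t)-bt$ has two maximizers $t_1\ne t_2$ on $[-r,r]$. Set

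$$\Phi(s)=\max_{|t|\le r}\big(ts-bt-t^2/(2\delta)\big),\qquad\varphi(v)=-\langle x^*,v\rangle-\Phi(\langle y^*,v\rangle).$$

Since $|\Phi'|\le r$ and $\Phi'$ is $\delta$-Lipschitz, (∗) applies to $\varphi$. Interchanging infima gives

$$\inf_D(\psi+\varphi)=\min_{|t|\le r}(bt-g(t)).$$

By (∗), $\psi-x^*-t_iy^*$ has an interior minimizer $v_i$, for $i=1,2$. The preceding formula shows that both $v_i$ minimize $\psi+\varphi$. They are distinct, since $\psi'(v_i)=x^*+t_iy^*$. This contradicts (∗) and proves (7).

Next put $\rho(u)=\sup_{|x^*|\le r}(\langle x^*,u\rangle-H(x^*))$. This function is nonnegative, convex and Lipschitz on $E$, and $\rho\le\psi$ on $D$. For $0<t\le1$, $|x^*|\le r$ and $z^*\in B^*$, estimate $\rho(u\pm v)$ from below using $(1-t)x^*\pm trz^*$. Apply (7) and $H((1-t)x^*)\le(1-t)H(x^*)$, and take suprema over $x^*,z^*$. The result is

$$\rho(u+v)+\rho(u-v)\ge2(1-t)\rho(u)+2tr|v|-t^2r^2/\delta.\tag{8}$$

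The same inequality holds on $E^{\mathcal U}$ for the extension $\rho([u_n])=\lim_{\mathcal U}\rho(u_n)$.

Let $A\subset E^{\mathcal U}$ be bounded and convex, with $\rho\le\zeta$ on $A$ for some $\zeta>0$. We claim that

$$\operatorname{wk}(A)\le4\zeta/r.\tag{9}$$

Fix $t$ so small that $4\tau:=2t\zeta-t^2r^2/\delta>0$. By (8), if $w_1,w_2\in A$ and $|w_1-w_2|\ge4\zeta/r$, then

$$\rho(w_1)+\rho(w_2)-2\rho\big(\tfrac12(w_1+w_2)\big)\ge4\tau.\tag{10}$$

Let $w^{**}$ lie in the weak\* closure of $A$. Let $m$ be the supremum of $\inf_{V\cap A}\rho$ over its weak\* neighborhoods $V$. Choose a convex $V$ with $\rho>m-\tau$ on $V\cap A$. The set $\{w\in V\cap A:\rho(w)<m+\tau\}$ has $w^{**}$ in its weak\* closure, and by (10) its diameter is at most $4\zeta/r$. Hence $d(w^{**},E^{\mathcal U})\le4\zeta/r$, which proves (9).

Finally, given $\eta>0$, the convex sets $A_n'=\{v\in B_E:\rho(v/n)\le\eta/n\}$ contain the sets (6), so they cover $B_E$. Applying (9) to $(A'_n/n)^{\mathcal U}$ gives $\operatorname{wk}((A_n')^{\mathcal U})\le4\eta/r$. Assertion (i) follows from (F5). ∎

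**5.5. Remark.** If each $K(\cdot,x)$ in Theorem 5.3(iii) is Fréchet differentiable, the set (6) equals $B_E$ for large $n$. Then $\operatorname{wk}(B_E)=0$, so $E$ is reflexive.

**5.6. EXAMPLES.** Separable spaces are Hilbert-generated. Thus each of $c_0$, $\ell_1$, $C[0,1]$ and $L_p[0,1]$, $1\le p<\infty$, carries one kernel for which Theorem 5.4(ii) and the convergence of derivatives in Theorem 3.2(C) hold together.

Rosenthal's non-WCG subspace of $L_1(\mu)$, with $\mu$ finite [17], is covered by Theorem 5.4. For non-WCG spaces, however, we have proved only the cluster point assertion of Theorem 3.2(B), and not convergence of the derivatives.

If $S$ is an Eberlein compact which is not uniform Eberlein [2], then $C(S)$ satisfies the conditions of Theorem 5.3 but not those of Theorem 5.4. On $\ell_\infty$, no smooth, firm, locally convex kernel regularizes all convex tests.
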